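# Polynomial-Time Approximability of Clustering with Service Installation Costs and Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the exponential dependence on $k$ in FPT approximation algorithms for constrained clustering can be removed, and answer the question for two problems.

For clustering with service installation costs, under the standard assumption that the facilities are ordered by these costs, we give deterministic polynomial-time algorithms with ratio $20+\epsilon$ for $k$-median and $250+\epsilon$ for $k$-means. To our knowledge, a constant ratio was previously known only in FPT($k$) time or for costs that do not depend on the facility. The main tool is a forest on the facilities of two solutions, which always contains many disjoint exchanges that each save one facility.

In contrast, priority $k$-median and $k$-means, with one budget per priority and an unbounded number of priorities, are NP-hard to approximate within $n^{1-\epsilon}$, even on a line. The same factor is NP-hard for metric $k$-means with non-uniform capacities and just two priorities.

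**Keywords and phrases** clustering, approximation algorithms, service installation costs, hardness of approximation

## 1 Introduction

The $k$-median problem asks for at most $k$ facilities in a metric space that minimize the total distance from the clients to the open facilities. In $k$-means the distances are squared. Cohen-Addad et al. [2] showed that $k$-median has a $(1+2/e+\epsilon)$-approximation in FPT($k$) time. For several years this was well ahead of polynomial time, where the ratio $2+\epsilon$ was reached only in 2025 [1]. A recent preprint [12] obtains $1+2/e+\epsilon$ in polynomial time, so for plain $k$-median the extra running time no longer improves the ratio.

Much less is known when there are side constraints. Feng, Zhang, Huang, Xu and Wang [4] gave a framework that yields constant ratios for five constrained problems in $(k\epsilon^{-1})^{O(k)}n^{O(1)}$ time. Related frameworks appear in [3, 5]. Two of the five problems involve facilities of unequal quality, and for both the polynomial-time results need a restriction.

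In *clustering with service installation costs*, a client can only use a facility at which its service has been installed. Shmoys, Swamy and Levi [13] introduced this model. They gave a 6-approximation for the facility location version when the facilities are ordered by their installation costs. With a bound $k$ on the number of facilities, they obtained ratio 18 for costs that are the same at all facilities, and that constant was later lowered [15].

In *priority clustering*, a client can only use a facility of at least its own priority, and each priority has its own budget. Kumar and Sabharwal [9] gave a constant ratio for two priorities.

Feng et al. [4] removed both restrictions, at the price of FPT time. We ask whether this price has to be paid. The usual techniques do not settle the question.

- The algorithms of [4] guess a region for each optimal facility and open the best facility in it. There are exponentially many guesses.
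- Lagrangian relaxation [6, 10] produces one solution with too few facilities and one with too many. Facilities of the larger solution are then closed, and their clients are sent to other facilities nearby. With unequal facilities, the nearby ones may be too expensive or unusable, and no single facility need be cheap to close.

### 1.1 Our techniques and results

Let $\mathcal D$ and $\mathcal F$ be the sets of clients and facilities, and let $n=|\mathcal D|+|\mathcal F|$. They lie in a metric space with distance $d$, and several of them may share a location. We write $\Delta(i,j)=d(i,j)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. All finite input numbers are rational.

▶ **Definition 1** (ordered instance). *Each client $j$ requests a service $g(j)$. Installing service $\sigma$ at facility $i$ costs $f_i(\sigma)\in[0,\infty]$. There is a linear order $\prec$ on $\mathcal F$ such that $i\prec i'$ implies $f_i(\sigma)\le f_{i'}(\sigma)$ for every $\sigma$.*

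*A solution opens some facilities, installs services at open facilities, and assigns each client $j$ to an open facility where $g(j)$ is installed. Its cost is the total installation cost plus the sum of $\Delta(i,j)$ over the assigned pairs.*

We write $|A|$ for the number of facilities opened by a solution $A$, and $opt$ for the least cost of a solution with $|A|\le k$. We assume that the first facility has finite cost for every requested service, since otherwise no solution has finite cost. Some assumption such as the order is needed. With arbitrary costs in $\{0,\infty\}$ and all distances zero, deciding whether $opt=0$ is Set Cover.

Our rounding method is based on the following structure.

▶ **Definition 2** (exchange forest, flip). *Let $A$ and $B$ be two solutions, which we identify with their sets of open facilities. A facility open in both is represented by two nodes, with the $A$-node immediately before the $B$-node in the order. The parent of a node $v$ is the nearest node of the other solution that precedes $v$, if there is one, with ties broken arbitrarily. The resulting rooted forest is the exchange forest.*

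*For $X\subseteq B$, let $N(X)\subseteq A$ be the set of parents and children of the nodes in $X$. We call $X$ a flip if $|N(X)|<|X|$.*

Closing a flip $X$ and opening $N(X)$ saves at least one facility.

For an example, let $A$ consist of one facility $t$ that is first in the order. Let $B$ consist of $s_1,s_2,\ldots$ at rapidly growing distances from $t$, where farther facilities come earlier in the order. Suppose that the clients at $s_h$ cannot use any facility later than $s_h$. Closing $s_h$ alone sends them at least as far as $s_{h+1}$. However, any two nodes of $B$ form a flip, and after this flip their clients only travel to $t$. In general, flips can be arbitrarily large subtrees.

The forest has two properties that make it useful.

- It contains at least $(|B|-|A|)/2$ pairwise disjoint flips.
- The cost of closing $X$ and opening $N(X)$ is bounded by a sum of charges over $X$. All charges together are at most a constant times the cost of the two solutions.

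Our results are as follows (see also Table 1).

1. **Service installation costs.** For ordered instances, we obtain ratios $20+\epsilon$ for $k$-median and $250+\epsilon$ for $k$-means in polynomial time. We also improve the ratio of [13] for the facility location version from 6 to 5.
2. **Priorities.** With a single budget $k$, we obtain ratios $12+\epsilon$ and $90+\epsilon$. With one budget per priority, which is the problem studied in [4], ratio $n^{1-\epsilon}$ is NP-hard when the number of priorities is unbounded. Under the Exponential Time Hypothesis (ETH), it is not attainable even in $2^{o(k)}n^{O(1)}$ time. So an exponential dependence on $k$, as in [4], cannot be avoided for this problem.
3. **Priorities with capacities.** For $k$-means with a single budget, two priorities and non-uniform capacities, ratio $n^{1-\epsilon}$ is NP-hard. Hence our $k$-means algorithm cannot be extended to capacities unless P = NP.

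Our constants are larger than the FPT ratios of [4]. We prove nothing about the other three problems of that paper taken by themselves, namely capacitated, lower-bounded and fault tolerant clustering.

**Table 1** Results marked ⋆ are proved here. FPT stands for $(k\epsilon^{-1})^{O(k)}n^{O(1)}$ time.

| Problem | $k$-median | $k$-means | Time | Ref. |
|---|---|---|---|---|
| Installation costs, same at all facilities | $18$ | – | poly | [13], improved in [15] |
| Installation costs, ordered | $4.39+\epsilon$ | $19.53+\epsilon$ | FPT | [4] |
| Installation costs, ordered | $20+\epsilon$ | $250+\epsilon$ | poly | ⋆ |
| Priorities, single budget | $12+\epsilon$ | $90+\epsilon$ | poly | ⋆ |
| Two priorities with budgets | $O(1)$ | – | poly | [9] |
| Any number of priorities with budgets | $3+\epsilon$ | $9+\epsilon$ | FPT | [4] |
| Any number of priorities with budgets | $n^{1-\epsilon}$-hard | $n^{1-\epsilon}$-hard | poly | ⋆ |
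| Two priorities and capacities | – | $n^{1-\epsilon}$-hard | poly | ⋆ |

Several ingredients come from earlier work. The Lagrangian scheme is that of Jain and Vazirani [6], and the exchange forest extends the nearest-facility stars of [6, 10] to ordered facilities. The dual ascent in Section 3.1 and the pruning of facilities along the order follow Shmoys, Swamy and Levi [13]. Our rule for installing services resembles the greedy rule of Mettu and Plaxton [11]. The reduction in Section 3.3 is in the spirit of Swamy's observation that $k$-median under two matroid constraints is inapproximable [14].

## 2 Rounding two solutions with the exchange forest

This section proves our main technical result. Let $\kappa=2$ if $p=1$, and $\kappa=5$ if $p=2$. For all $x,y\ge0$,

$$\max\{(2x+y)^p,\ (x+2y)^p\}\le\kappa\,(x^p+y^p). \tag{1}$$

For $p=2$ this is the Cauchy–Schwarz inequality.

▶ **Theorem 3.** *Let $A$ and $B$ be solutions of finite cost to an ordered instance, with $|A|\le k<|B|$, and let $a=(|B|-k)/(|B|-|A|)$. In polynomial time one can find a solution with at most $k$ facilities and cost at most*

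$$2\kappa\,\big(a\cdot\mathrm{cost}(A)+(1-a)\cdot\mathrm{cost}(B)\big).$$

### 2.1 A general idea

The difficult case is that of small $a$, since $A$ may then be very expensive. We start from $B$ and perform $|B|-k$ flips. There are enough disjoint flips for the chosen ones to carry only a $2a$ fraction of the total charge.

After the flips, every edge of the forest has an open endpoint. Consider a client whose facility in $B$ was closed, and compare its facilities in $A$ and in $B$. The one that comes later in the order is open or has an open parent. That parent is close to the client, and it is at least as cheap for every service.

One more point needs care. An installation of $A$ may serve clients from many facilities of $B$, and we cannot afford to buy it whenever one of them closes. We therefore tie it to a single facility of $B$, called its *guard*. The clients use the guard while it is open, and we buy the installation only if the guard closes.

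### 2.2 Proof of Theorem 3

▶ **Lemma 4.** *The exchange forest contains at least $(|B|-|A|)/2$ pairwise disjoint flips, and they can be found in polynomial time.*

**Proof.** Process the nodes from the leaves upward.

- A node of $B$ is *free* if each of its children has a spare. In particular, a leaf in $B$ is free.
- At a node $t\in A$, group the free children of $t$ into pairs. If one free child remains, it is the *spare* of $t$.

For a free node $s$, define recursively

$$X(s)=\{s\}\cup\bigcup_{t\text{ child of }s}X(\mathrm{spare}(t)).$$

The map $t\mapsto\mathrm{spare}(t)$ is a bijection from the children of the nodes in $X(s)$ to $X(s)\setminus\{s\}$. The only other possible neighbor of $X(s)$ is the parent of $s$. So $X(s)$ has exactly $|X(s)|-1$ neighbors besides that parent.

If $s$ is a free root, then $X(s)$ is therefore a flip. If $s$ and $s'$ are paired, they have the same parent. The set $X=X(s)\cup X(s')$ then has at most $(|X|-2)+1$ neighbors, and is a flip. We output the flips of these two kinds.

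These flips are disjoint. Indeed, start at a node of $X(s)$, where $s$ is paired or a free root, and move to the grandparent as long as the current node is a spare. This walk ends at $s$, so $s$ is determined by the starting node.

It remains to count. Every node of $B$ is non-free, a spare, paired, or a free root. Map each non-free node to one of its children that has no spare, and map each spare to its parent. This is an injection into $A$. Hence at least $|B|-|A|$ nodes are paired or are free roots, and each flip that we output accounts for at most two of them. ◀

Let $t_j$ and $s_j$ be the facilities that serve client $j$ in $A$ and in $B$. For each installation $(t,\sigma)$ of $A$, consider the nodes of $B$ that precede $t$ and at which $B$ installs $\sigma$. If there are any, let the *guard* $\gamma(t,\sigma)$ be one nearest to $t$. Define the charge of $s\in B$ by

$$\chi(s)=\sum_{j:\,s_j=s}\big(\kappa\,\Delta(t_j,j)+(\kappa-1)\,\Delta(s_j,j)\big)+\sum_{(t,\sigma):\,\gamma(t,\sigma)=s}f_t(\sigma),$$

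and let $\chi(X)=\sum_{s\in X}\chi(s)$. Every client and every installation of $A$ is charged at most once, so

$$\chi(B)\le\kappa\cdot\mathrm{cost}(A)+(\kappa-1)\cdot\mathrm{cost}(B). \tag{2}$$

▶ **Lemma 5.** *For every $X\subseteq B$, one can construct in polynomial time a solution that opens $(B\setminus X)\cup N(X)$ and costs at most $\mathrm{cost}(B)+\chi(X)$.*

**Proof.** We make the following installations.

1. Keep all installations of $B$ at $B\setminus X$.
2. For each $s\in X$ that has a parent, move the installations at $s$ to this parent. The parent lies in $N(X)$, so it is open.
3. For each installation $(t,\sigma)$ of $A$ whose guard lies in $X$, install $\sigma$ at $t$ if $t\in N(X)$, and at the parent of $t$ otherwise. The parent exists because the guard precedes $t$. If $t\notin N(X)$, the parent is not in $X$, so it is open.

A parent precedes its child. Hence Steps 1 and 2 together cost at most the installation cost of $B$. Step 3 costs at most $\sum_{\gamma(t,\sigma)\in X}f_t(\sigma)$.

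A client with $s_j\notin X$ stays at $s_j$. Now let $s_j\in X$, and put $\sigma=g(j)$, $x=d(j,t_j)$ and $y=d(j,s_j)$. Then $d(t_j,s_j)\le x+y$.

**Case (1): $t_j\prec s_j$.** The parent of $s_j$ exists and lies within distance $x+y$ of $s_j$. It offers $\sigma$ by Step 2. We assign $j$ to it, at distance at most $x+2y$.

**Case (2): $s_j\prec t_j$.** The node $s_j$ is a candidate both for the guard of $(t_j,\sigma)$ and for the parent of $t_j$. So both exist and lie within distance $x+y$ of $t_j$. If the guard is not in $X$, it offers $\sigma$ by Step 1. Otherwise $t_j$ or its parent offers $\sigma$ by Step 3. In either case we assign $j$ at distance at most $2x+y$.

By (1), the assignment cost of $j$ increases by at most $\kappa x^p+(\kappa-1)y^p$. Adding these increases to the cost of Step 3 gives $\chi(X)$. Finally, if both copies of a facility are open, merging them increases neither the cost nor the number of facilities. ◀

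We can now prove Theorem 3. If $a>1/2$, the solution $A$ already satisfies the bound. Suppose that $a\le1/2$, and let $m=|B|-k=a(|B|-|A|)$.

Lemma 4 gives $q\ge(|B|-|A|)/2\ge m$ disjoint flips. Let $X_1,\ldots,X_m$ be the $m$ of them with the least charge, and let $X$ be their union. Then

$$|X|-|N(X)|\ \ge\ \sum_{h=1}^m\big(|X_h|-|N(X_h)|\big)\ \ge\ m,$$

so the solution of Lemma 5 opens at most $k$ facilities. Moreover, $\chi(X)\le(m/q)\chi(B)\le2a\,\chi(B)$. By (2), the cost is at most

$$2\kappa a\cdot\mathrm{cost}(A)+\big(1+2a(\kappa-1)\big)\,\mathrm{cost}(B).$$

Since $a\le1/2$, we have $1+2a(\kappa-1)\le\kappa\le2\kappa(1-a)$. This proves Theorem 3. ◀

## 3 The algorithms and their limits

### 3.1 Facility location with service installation costs

We first drop the bound $k$ and charge a price $\lambda_i\ge0$ for opening facility $i$. The prices need not respect the order. For a solution $A$, let $\lambda(A)=\sum_{i\in A}\lambda_i$. This amount is not included in $\mathrm{cost}(A)$.

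**Dual ascent.** Each client $j$ has a value $\alpha_j$, which starts at $0$ and equals the current time until $j$ freezes. Define

$$L_{i\sigma}=\sum_{j:\,g(j)=\sigma}\big(\alpha_j-\Delta(i,j)\big)^+,\qquad \theta_{i\sigma}=\big(L_{i\sigma}-f_i(\sigma)\big)^+.$$

The pair $(i,\sigma)$ is *paid* once $L_{i\sigma}\ge f_i(\sigma)$. Facility $i$ is *tight* once $\sum_\sigma\theta_{i\sigma}=\lambda_i$, and $\tau_i$ denotes the time at which this first holds.

Client $j$ freezes as soon as there is a tight facility $w$ such that $(w,g(j))$ is paid and $\alpha_j\ge\Delta(w,j)$. We fix one such $w=w_j$ and call $(w_j,g(j))$ the *witness pair* of $j$.

Every client freezes, because the first facility has finite installation costs. The events are that a value $\alpha_j$ reaches some $\Delta(i,j)$, that a pair becomes paid, or that a facility becomes tight. There are polynomially many of them, so the ascent takes polynomial time.

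From now on, all quantities denote their final values. For a tight facility $i$ and a paid pair $(i,\sigma)$, let $T_{i\sigma}\ge\tau_i$ be the first time at which both conditions hold. The *payers* of this pair are the clients in

$$Q_{i\sigma}=\{j:\ g(j)=\sigma,\ \alpha_j>\Delta(i,j)\}.$$

▶ **Lemma 6.** *The ascent has the following properties.*

*(a) Every solution $O$ satisfies $\sum_j\alpha_j\le\mathrm{cost}(O)+\lambda(O)$.*

*(b) If $i$ is tight, then $\sum_\sigma\theta_{i\sigma}=\lambda_i$, and $\theta_{i\sigma}>0$ implies $T_{i\sigma}=\tau_i$.*

*(c) If $i$ is tight, $(i,\sigma)$ is paid and $j\in Q_{i\sigma}$, then $\alpha_j\le T_{i\sigma}$.*

**Proof.** The value $\theta_{i\sigma}$ grows only while $(i,\sigma)$ is paid and some unfrozen client of service $\sigma$ has $\alpha_j\ge\Delta(i,j)$. Once $i$ is tight, such a client freezes. So $\theta_{i\sigma}$ is constant after time $\tau_i$. This gives (b), and it shows that $\sum_\sigma\theta_{i\sigma}\le\lambda_i$ for every $i$.

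For (a), let $O$ open $i$ and install the set $\Sigma$ of services there. The sum of $\alpha_j-\Delta(i,j)$ over the clients that $O$ assigns to $i$ is at most

$$\sum_{\sigma\in\Sigma}L_{i\sigma}\le\sum_{\sigma\in\Sigma}\big(f_i(\sigma)+\theta_{i\sigma}\big)\le\sum_{\sigma\in\Sigma}f_i(\sigma)+\lambda_i.$$

Summing over $i\in O$ proves (a).

For (c), client $j$ freezes no later than time $\max\{T_{i\sigma},\Delta(i,j)\}$. Since $\alpha_j>\Delta(i,j)$, we get $\alpha_j\le T_{i\sigma}$. ◀

For a tight facility $i$, let $P_i$ be the union of the sets $Q_{i\sigma}$ with $\theta_{i\sigma}>0$.

**Algorithm 1** Construct a solution from the ascent.

1. Scan the tight facilities in the order $\prec$. Open $w$ if $P_w$ is disjoint from $P_i$ for every $i$ opened so far, and set $s(w)=w$. Otherwise let $s(w)$ be an open facility $i$ with $P_i\cap P_w\ne\emptyset$.
2. Install $\sigma$ at every open $i$ with $\theta_{i\sigma}>0$. Call these pairs $(i,\sigma)$ *primary*.
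3. Scan the witness pairs $(w,\sigma)$ by non-decreasing $T_{w\sigma}$, and let $r=T_{w\sigma}^{1/p}$. If $\sigma$ is not yet installed at any facility within distance $4r$ of $w$, install it at $s(w)$ and call $(w,\sigma)$ *secondary*.
4. Assign every client to a nearest facility that offers its service.

The test in Step 3 is carried out on $p$-th powers, so no roots have to be computed.

▶ **Lemma 11 below uses the following guarantee.**

▶ **Lemma 7.** *The solution $A$ of Algorithm 1 satisfies $\mathrm{cost}(A)+5^p\lambda(A)\le5^p\sum_j\alpha_j$.*

**Proof.** Write $\rho_j=\alpha_j^{1/p}$. If a tight facility $w$ is not opened, it shares a client $j\in P_w$ with $s(w)$. This client is within distance $\rho_j$ of both, and $\alpha_j\le\tau_w$ by Lemma 6(b) and (c). Hence every tight $w$ satisfies

$$s(w)\preceq w\qquad\text{and}\qquad d(w,s(w))\le2\tau_w^{1/p}. \tag{3}$$

After a witness pair $(w,\sigma)$ has been scanned, $\sigma$ is therefore installed within distance $4T_{w\sigma}^{1/p}$ of $w$. The witness pair of $j$ satisfies $T_{w_j,g(j)}\le\alpha_j$ and $d(j,w_j)\le\rho_j$. We obtain:

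(∗) Once the witness pair of $j$ has been scanned, $g(j)$ is installed within distance $5\rho_j$ of $j$.

Next we show that a client is a payer of at most one primary or secondary pair. Two primary pairs have no common payer, by Step 1. Let $(w,\sigma)$ be secondary, let $r=T_{w\sigma}^{1/p}$, and let $j\in Q_{w\sigma}$. Then $d(j,w)<\rho_j\le r$ by Lemma 6(c).

- If $j$ were a payer of a primary pair $(i,\sigma)$, then $d(w,i)\le2r$.
- If $j$ were a payer of an earlier secondary pair $(w',\sigma)$, then $d(w,w')\le2r$. By (3) and the scanning order, $d(w,s(w'))\le4r$.

In both cases $(w,\sigma)$ would have failed the test in Step 3.

We also claim that $\rho_j\ge2r/3$ for this payer $j$. Otherwise $T_{w_j,\sigma}\le\alpha_j<T_{w\sigma}$, so the witness pair of $j$ was scanned earlier. By (∗), $\sigma$ was then already installed within distance $6\rho_j<4r$ of $w$, a contradiction. It follows that

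$$d(j,s(w))\le\rho_j+2r\le4\rho_j. \tag{4}$$

We now bound the cost for three disjoint groups of clients.

*Payers of a primary pair $(i,\sigma)$.* They can be assigned to $i$, and $\sum_{j\in Q_{i\sigma}}(\alpha_j-\Delta(i,j))=f_i(\sigma)+\theta_{i\sigma}$. Hence

$$\sum_{j\in Q_{i\sigma}}\Delta(i,j)+f_i(\sigma)+5^p\theta_{i\sigma}\le5^p\sum_{j\in Q_{i\sigma}}\alpha_j.$$

By Lemma 6(b), the values $\theta_{i\sigma}$ of all primary pairs sum to $\lambda(A)$.

*Payers of a secondary pair $(w,\sigma)$.* The pair is paid, so (3) gives $f_{s(w)}(\sigma)\le f_w(\sigma)\le\sum_{j\in Q_{w\sigma}}\alpha_j$. By (4), the installation and the assignment of these payers together cost at most $(1+4^p)\sum_{j\in Q_{w\sigma}}\alpha_j$, and $1+4^p\le5^p$.

*All other clients.* By (∗), each of them costs at most $5^p\alpha_j$.

Adding the three bounds proves the lemma. ◀

Lemmas 6(a) and 7 give the following result.

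▶ **Theorem 8.** *For an ordered instance with arbitrary opening prices, a deterministic polynomial-time algorithm finds a solution $A$ such that every solution $O$ satisfies*

$$\mathrm{cost}(A)+5^p\lambda(A)\le5^p\big(\mathrm{cost}(O)+\lambda(O)\big).$$

*In particular, facility location with ordered service installation costs has a 5-approximation.*

### 3.2 $k$-median and $k$-means with service installation costs

Give every facility the same price $\lambda$, and let $A_\lambda$ be the solution of Theorem 8. With $\beta=5^p$, comparison with an optimal solution yields

$$\mathrm{cost}(A_\lambda)\le\beta\big(opt+\lambda(k-|A_\lambda|)\big). \tag{5}$$

If $|A_0|\le k$, we return $A_0$, which costs at most $\beta\cdot opt$. Otherwise, let $\Lambda$ be one more than the cost of serving all clients from the first facility. Since $\Lambda>opt$ and costs are non-negative, (5) forces $|A_\Lambda|\le k$.

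Fix $\eta>0$. Bisection on $[0,\Lambda]$ finds prices $\lambda'<\lambda''\le\lambda'+\eta$ such that $B=A_{\lambda'}$ and $A=A_{\lambda''}$ satisfy $|A|\le k<|B|$. This does not require $|A_\lambda|$ to be monotone in $\lambda$.

Let $a$ be as in Theorem 3. Then $a(k-|A|)=(1-a)(|B|-k)\le k$, and (5) gives

$$a\cdot\mathrm{cost}(A)+(1-a)\cdot\mathrm{cost}(B)\le\beta\big(opt+(\lambda''-\lambda')\,a\,(k-|A|)\big)\le\beta\,(opt+\eta k).$$

Theorem 3 now yields a solution with at most $k$ facilities and cost at most $2\kappa\beta(opt+\eta k)$. Here $2\kappa\beta$ equals 20 for $p=1$ and 250 for $p=2$.

It remains to choose $\eta$. Let $\delta$ be the least positive finite number among all $\Delta(i,j)$ and $f_i(\sigma)$. If there is no such number, the first facility alone is optimal. Every solution costs either 0 or at least $\delta$. For $0<\epsilon\le1$, take $\eta=\epsilon\delta/(500k)$, so that the additive error is at most $\epsilon\delta/2$.

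If $opt>0$, this error is at most $\epsilon\cdot opt$. If $opt=0$, the output costs less than $\delta$ and hence costs 0. The number of bisection steps is polynomial in the input size and $\log(1/\epsilon)$.

▶ **Theorem 9.** *For ordered instances and every $\epsilon>0$, there is a deterministic polynomial-time algorithm that opens at most $k$ facilities and has ratio $20+\epsilon$ for $k$-median and $250+\epsilon$ for $k$-means with service installation costs.*

### 3.3 Priority $k$-median and $k$-means

Here each client and each facility has a priority, and a client must be assigned to an open facility of at least its own priority.

Suppose first that the only budget is the bound $k$ on the total number of facilities. Order the facilities by decreasing priority, and create one service for each priority. This service costs 0 at facilities of at least that priority, and $\infty$ at all others. The result is an ordered instance.

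In Algorithm 1, we can replace Step 3 by installing every zero-cost service at every open facility. By (3), each client $j$ is then served within distance $3\rho_j$, for instance by $s(w_j)$. The bound for the payers of primary pairs holds with $3^p$ in place of $5^p$. So Lemma 7 and inequality (5) hold with $\beta=3^p$, and the argument of Section 3.2 gives the following.

▶ **Theorem 10.** *With a single budget $k$ and any number of priorities, priority $k$-median and $k$-means have deterministic polynomial-time algorithms with ratios $12+\epsilon$ and $90+\epsilon$.*

In the version studied in [4], at most $k_h$ facilities of priority $h$ may be opened, and $k=\sum_hk_h$. This version behaves very differently.

We reduce from 3-Dimensional Matching [8]. The input consists of disjoint sets $X,Y,Z$ of size $q$ and of $m\ge2$ triples from $X\times Y\times Z$. We may assume that every element lies in some triple. The question is whether $q$ of the triples cover all elements.

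Let $R=m^c$ for a constant integer $c\ge1$. Number the elements of $X$ by $1,\ldots,q$ and the triples by $1,\ldots,m$. Identify $Z$ with the priorities $1,\ldots,q$, and $Y$ with the priorities $q+1,\ldots,2q$. We build the following instance on the real line.

- For each $x\in X$, place one client of priority $q+1$ at the point $2Rx$.
- For the $h$-th triple $(x,y,z)$, create a *site* at the point $2Rx+h$. It holds a facility of priority $y$, a facility of priority $z$, and $R$ clients of priority $z$.
- Set $k_y=1$ for $y\in Y$. Set $k_z=\deg(z)-1$ for $z\in Z$, where $\deg(z)$ is the number of triples containing $z$.

The budgets sum to $k=m$. The instance is always feasible, since one facility with a priority in $Y$ can serve all clients.

▶ **Lemma 11.** *If a perfect matching exists, the optimal cost is at most $m^3$. Otherwise it is at least $R$.*

**Proof.** Given a perfect matching, open the $Y$-facility at each of its sites and the $Z$-facility at every other site. This respects all budgets. Only the $q$ clients at the points $2Rx$ have to travel, each over a distance of at most $m$. The cost is at most $qm^p\le m^3$.

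Conversely, consider a solution of cost less than $R$. Points that belong to different elements of $X$ are at distance at least $R$. So for each $x$, some site of $x$ has an open $Y$-facility. Only $q$ such facilities are allowed, one for each $y$. Hence the corresponding $q$ triples cover $X$ and $Y$.

Every site has an open facility, since otherwise its $R$ clients would each pay at least 1. As only $\deg(z)-1$ facilities of priority $z$ may be open, some site of $z$ has an open $Y$-facility. Thus the same $q$ triples cover $Z$. ◀

The instance has $n\le m^{c+3}$ clients and facilities, and the gap $m^{c-3}$ exceeds $n^{1-\epsilon}$ when $c>6/\epsilon$. Under ETH, 3-Dimensional Matching with $m$ triples cannot be solved in $2^{o(m)}$ time [7]. Since $k=m$, we obtain the following.

▶ **Theorem 12.** *Fix $0<\epsilon<1$. Priority $k$-median and $k$-means with one budget per priority, where the number of priorities is part of the input, are NP-hard to approximate within $n^{1-\epsilon}$, even on a line. Under ETH, this ratio cannot be achieved in $2^{o(k)}n^{O(1)}$ time.*

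### 3.4 Capacitated $k$-means with two priorities

We return to a single budget $k$ and allow only two priorities, *low* and *high*. In addition, each facility has a capacity that bounds its number of clients. With squared distances, a unit of demand can be passed cheaply along a chain of full facilities. Two priorities allow us to make such a chain one-way.

We reduce from Set Cover [8]. The input is a universe of $q$ elements, a family of $m$ sets whose union is the universe, and a bound $b\ge1$. Let $M=qm+1$, and let $\ell$ be a positive integer.

Create a node for every element and for every set. Whenever $e\in S$, join $e$ to $S$ by a path of $2\ell+1$ unit edges. Starting from $e$, the first $\ell$ interior nodes of this path are low and the last $\ell$ are high. The distance between two nodes is the minimum of $\ell$ and their distance in this graph.

- Each interior node holds $M$ clients and one facility of capacity $M$, all with the priority of the node.
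- Each element node holds one low client.
- Each set node holds a high facility of capacity $q$.

Let $H$ be the number of interior nodes, and put $k=H+b$. The instance is always feasible, because one set facility can serve all the clients at element nodes.

▶ **Lemma 13.** *If $b$ sets cover the universe, the optimal cost is at most $3q\ell$. Otherwise it is at least $\ell^2$.*

**Proof.** Given a cover, open its set facilities and all interior facilities. For each element $e$, choose a path to a set of the cover. On this path, $e$ and each interior node send one of their own clients to the next node. All other clients stay where they are. Priorities do not decrease along the path, and all capacities are respected. The cost is $q(2\ell+1)\le3q\ell$.

Conversely, consider a solution of cost less than $\ell^2$. Every client is then served at graph distance less than $\ell$. If some interior facility were closed, the total open capacity would be at most $M(H-1)+qm<MH$, which is too small. So all interior facilities are open, and at most $b$ set facilities are open.

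Fix an element $e$. The low clients at $e$ and on its paths are at graph distance more than $\ell$ from every set node, so they are served on the paths of $e$. They outnumber the capacity of the low facilities on these paths by one. Hence one of them is served by a high interior facility on the path from $e$ to some set $S\ni e$.

The high clients on the paths that end at $S$ are at graph distance more than $\ell$ from every element node. So they are served by the high interior facilities on these paths or by the facility at $S$. Their number equals the total capacity of those interior facilities, and at least one unit of this capacity is taken by a low client. Therefore the facility at $S$ is open. Thus the open set facilities form a cover. ◀

The instance has $n\le h\ell$ clients and facilities, where $h$ is polynomial in $q$ and $m$. Taking $\ell=(3qh)^c$ for an integer $c>1/\epsilon$ makes the gap $\ell/(3q)$ larger than $n^{1-\epsilon}$.

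▶ **Theorem 14.** *Fix $0<\epsilon<1$. In general metrics, $k$-means with a single budget, two priorities and non-uniform hard capacities is NP-hard to approximate within $n^{1-\epsilon}$. This holds even if there are only two distinct capacities.*

## References

1. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972, 2025.
2. V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, and J. Li. Tight FPT approximations for $k$-median and $k$-means. In *Proc. ICALP*, 2019.
3. H. Dai, S. Li, and S. Peng. On tight FPT time approximation algorithms for $k$-clustering problems. In *Proc. ICALP*, 2026.
4. Q. Feng, Z. Zhang, Z. Huang, J. Xu, and J. Wang. A unified framework of FPT approximation algorithms for clustering problems. In *Proc. ISAAC*, 2020.
5. D. Goyal, R. Jaiswal, and A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773, 2020.
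6. K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.
7. K. Jansen, F. Land, and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM J. Discrete Math.*, 30(1), 2016.
8. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.
9. A. Kumar and Y. Sabharwal. The priority $k$-median problem. In *Proc. FSTTCS*, pages 71–83, 2007.
10. S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.*, 45(2):530–547, 2016.
11. R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32(3):816–832, 2003.
12. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
13. D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In *Proc. SODA*, pages 1088–1097, 2004.
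14. C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Trans. Algorithms*, 12(4), 2016.
15. Z. Zhang, Y. Zhou, and S. Yu. Better guarantees for $k$-median with service installation costs. *Theoret. Comput. Sci.*, 2022.
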